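\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\class}{\mathcal{P}[m_P,\sigma_P;m_Q,\sigma_Q]}

\begin{document}
\title{\huge A Short Proof of the Tight Lower Bound for the Total Variation
Distance Given Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the tight lower bound for the total variation distance between two
probability measures on the real line with prescribed means and variances from
one application of the triangle inequality. The argument treats all measures at
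once, including those with zero variance.
\end{abstract}

\section{Introduction}
Two probability measures cannot be close if their means are far apart relative
to their standard deviations. For each $f$-divergence~\cite{sason}, and in
particular for the total variation (TV) distance, one can ask for the best
inequality that expresses this fact.

The answer for the $\chi^2$-divergence is the Hammersley--Chapman--Robbins
bound~\cite{hammersley,chapman}, and the answers for the Kullback--Leibler
divergence and the Hellinger distance are given in~\cite{kl,hellinger}.
Nishiyama~\cite{nishiyama} proved the tight bound for the TV distance. He
classifies the stationary points of a Lagrangian for finitely supported
measures, controls atoms that escape to infinity, and then approximates general
measures by discrete ones. The problem has also been studied in pattern
recognition, since $(1-\TV)/2$ is the Bayes error for two equally likely
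classes. In that form the bound is attributed to Chernoff~\cite{chernoff}; we
recall this attribution from~\cite[Ch.~4]{dgl} and have not seen his proof.
Frigyik and Gupta~\cite{frigyik} considered pairs of measures with a shared
atom, which turn out to be extremal, but their upper and lower bounds on the
worst-case Bayes error do not match. Short arguments based on the
Cauchy--Schwarz inequality appear in~\cite[Lemma~2.1]{derumigny}
and~\cite[Proposition~1]{nishiyama}. They give the tight bound only when the two
variances are equal.

In this note, we give a short proof of all parts
of~\cite[Theorem~1]{nishiyama}. We write a constant as the sum of two affine
functions, and apply the triangle inequality in $L^2$ of the common part of the
two measures. Integrating against the common part is the idea of Le~Cam's
two-point method~\cite{lecam,yu}, and shifting a centered variable before taking
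its second moment is the device in the usual proof of Cantelli's inequality. Our
contribution is the observation that, with suitable shifts, these two classical
ideas give the tight bound in a single step.

\section{Main Results}
\subsection{Preliminaries}
We use the notation of~\cite{nishiyama}.

\begin{definition}
Suppose that probability measures $P$ and $Q$ have densities $p$ and $q$ with
respect to a measure $\mu$ (for example, $\mu=P+Q$). Their {\em TV distance} is
\[
\TV(P,Q):=\frac12\int|p-q|\dif\mu=\sup_{A}|P(A)-Q(A)|,
\]
where $A$ ranges over the measurable sets.
\end{definition}

\begin{definition}
For $m_P,m_Q\in\Reals$ and $\sigma_P,\sigma_Q\in[0,\infty)$, we write
$(P,Q)\in\class$ if $P$ and $Q$ are probability measures on $\Reals$ with
respective means $m_P,m_Q$ and variances $\sigma_P^2,\sigma_Q^2$.
\end{definition}

\subsection{Lower bounds for the TV distance}
The statement to be proved is the following.

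\begin{theorem}[{\cite[Theorem~1]{nishiyama}}]\label{th}
Put $a:=m_P-m_Q$.
\begin{enumerate}[(a)]
\item If $a\neq0$, every $(P,Q)\in\class$ satisfies
\begin{align}\label{bound}
\TV(P,Q)\geq t:=\frac{a^2}{(\sigma_P+\sigma_Q)^2+a^2}.
\end{align}
\item If $a\neq 0$, equality in \eqref{bound} holds for a pair in $\class$ on
three or two points, with probability vectors
\[
\begin{array}{lll}
P=(1-t,\,t,\,0), & Q=(1-t,\,0,\,t), & \text{if }\sigma_P>0,\ \sigma_Q>0,\\
P=(1-t,\,t),     & Q=(1,\,0),       & \text{if }\sigma_P>0,\ \sigma_Q=0,\\
P=(1,\,0),       & Q=(1-t,\,t),     & \text{if }\sigma_P=0.
\end{array}
\]
\item If $a=0$, the infimum of $\TV(P,Q)$ over $\class$ is $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:proof}.
\end{proof}

\begin{remark}
Standard tools offer two other routes to \eqref{bound}. One can construct a
maximal coupling $(X,Y)$, apply the second moment inequality to $X-Y$, and then
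bound the variance of $X-Y$. Alternatively, as in the resilience arguments of
robust statistics~\cite{steinhardt}, one can normalize $\min(p,q)$ when its mass
is nonzero, compare the resulting mean with each of $m_P$ and $m_Q$ by the
Cauchy--Schwarz inequality, and combine the two estimates. Both routes end with
a triangle inequality. In the proof below, a triangle inequality is applied
directly, so the coupling, the normalization and the preliminary estimates are
not needed.
\end{remark}

The bound on $\Reals^d$ in~\cite[Proposition~1]{nishiyama} follows by a standard
projection.

\begin{proposition}
Suppose that $P$ and $Q$ on $\Reals^d$ have covariance matrices $\Sigma_P$ and
$\Sigma_Q$, and that their means differ by $\bm{a}\neq\bm{0}$. Then
\[
\TV(P,Q)\geq
\frac{|\bm{a}|^2}{2(\mathrm{tr}\,\Sigma_P+\mathrm{tr}\,\Sigma_Q)+|\bm{a}|^2}.
\]
\end{proposition}
\begin{proof}
Taking images under $\bm{x}\mapsto\bm{a}^T\bm{x}/|\bm{a}|$ does not increase the
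TV distance. The means of the images differ by $|\bm{a}|$, and their variances
satisfy $\sigma_P^2\leq\mathrm{tr}\,\Sigma_P$ and
$\sigma_Q^2\leq\mathrm{tr}\,\Sigma_Q$. Now use \eqref{bound} and
$(\sigma_P+\sigma_Q)^2\leq2(\sigma_P^2+\sigma_Q^2)$.
\end{proof}

\section{Proof of Theorem~\ref{th}}\label{sec:proof}
\subsection{Proof of a Lemma}
For a measure $\nu$, write $\|f\|_\nu:=(\int f^2\dif\nu)^{1/2}$. The only lemma
is an $L^2$ form of Le~Cam's two-point argument.

\begin{lemma}\label{lem}
If $f\in L^2(P)$ and $g\in L^2(Q)$ have a constant sum $f+g\equiv c\geq0$, then
\[
c\sqrt{1-\TV(P,Q)}\leq\|f\|_P+\|g\|_Q.
\]
\end{lemma}
\begin{proof}
Let $R$ be the measure with density $\min(p,q)=\frac12(p+q-|p-q|)$. It has total
mass $1-\TV(P,Q)$, and satisfies $R\leq P$ and $R\leq Q$. By the triangle
inequality in $L^2(R)$,
\[
c\sqrt{1-\TV(P,Q)}=\|f+g\|_R\leq\|f\|_R+\|g\|_R\leq\|f\|_P+\|g\|_Q.\qedhere
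\]
\end{proof}

\subsection{Proof of Theorem~\ref{th}}
\begin{proof}
Put $s:=\sigma_P+\sigma_Q$.

\emph{Item (a).} The functions
\[
f(x):=s\sigma_P-a(x-m_P),\qquad g(x):=s\sigma_Q+a(x-m_Q)
\]
have the constant sum $c=s^2+a^2>0$. Since $x-m_P$ has mean zero under $P$, we
have $\|f\|_P^2=s^2\sigma_P^2+a^2\sigma_P^2=c\,\sigma_P^2$, and likewise
$\|g\|_Q^2=c\,\sigma_Q^2$. Lemma~\ref{lem} gives
\[
c\sqrt{1-\TV(P,Q)}\leq s\sqrt{c},
\]
that is, $\TV(P,Q)\geq1-s^2/c=t$.

\emph{Item (b).} If $s=0$, then $t=1$, and the point masses $P=\delta_{m_P}$ and
$Q=\delta_{m_Q}$ are the required pair. If $s>0$, let $Z$ equal $-a/s$ with
probability $1-t=s^2/c$, and $s/a$ with probability $t=a^2/c$. Then $\E[Z]=0$
and $\E[Z^2]=1$, so the law $P$ of $m_P+\sigma_PZ$ and the law $Q$ of
$m_Q-\sigma_QZ$ have the prescribed moments. The difference of these two
variables is $a+sZ$. Hence they take a common value $x_1$ when $Z=-a/s$, and
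distinct values $x_2$ and $x_3$ when $Z=s/a$. Thus
\[
P=(1-t)\delta_{x_1}+t\delta_{x_2},\qquad Q=(1-t)\delta_{x_1}+t\delta_{x_3},
\]
and $\TV(P,Q)=t$. We have $x_2=x_1$ exactly when $\sigma_P=0$, and $x_3=x_1$
exactly when $\sigma_Q=0$, which gives the three listed forms.

\emph{Item (c).} Put $m:=m_P=m_Q$. For $k\geq1$, let $Z_k$ take each of the
values $\pm k$ with probability $1/(2k^2)$, and the value $0$ otherwise. It has
mean $0$ and variance $1$, so the laws of $m+\sigma_PZ_k$ and $m+\sigma_QZ_k$
have the prescribed moments. Both put mass at least $1-1/k^2$ on $m$. Their TV
distance is therefore at most $1/k^2$, which tends to $0$ as $k\to\infty$.
\end{proof}

\begin{remark}
The pair in Item (b) explains the choice of $f$ and $g$. For positive variances,
its common part is $R=(1-t)\delta_{x_1}$. Replacing $R$ by $P$ and $Q$ in the
proof of Lemma~\ref{lem} then loses nothing exactly when $f(x_2)=g(x_3)=0$. Up
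to a common factor, our $f$ and $g$ are the only affine functions with these
zeros and a constant sum.
\end{remark}

\end{document}
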